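# The Communication Cost of Following the Central Path in Federated Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical risk minimization (ERM) can be written as a linear objective over a product of convex sets coupled by $d$ linear equations. An interior point method (IPM) solves it by following the central path of a self-concordant barrier. Bian, Song and Yin proposed a federated IPM with an announced cost of $\tilde O(d^{3/2})$ communication per iteration. We determine the optimal cost for general barriers and a constant number of clients: it is $\tilde\Theta(d^{5/3})$ bits per iteration, amortized. The lower bound holds for all randomized protocols, with unlimited interaction and local computation. For linear programs we prove a lower bound of $\tilde\Omega(d^{4/3})$. If the server must also keep an approximation of the Newton matrix, the cost for linear programs is $\tilde\Theta(d^{3/2})$.

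## 1 Introduction

Regression, support vector machines and many other ERM problems have the form
$$\min\{c^\top x:\ Ax=b,\ x\in K_1\times\dots\times K_m\},\qquad A\in\mathbb R^{d\times n}.\tag{1}$$
Given barriers for the sets $K_i$ with total parameter $\nu$, a short-step IPM halves the path parameter in $O(\sqrt\nu)$ iterations [NN94, LSZ19]. Each iteration solves a linear system in a $d\times d$ Newton matrix.

In federated learning (FL), client $i$ holds $K_i$ and the corresponding columns of $A$. Sending the Newton matrix costs about $d^2$ words per iteration. Bian, Song and Yin [BSY23] proposed to sketch this matrix and announced a cost of $\tilde O(d^{3/2})$. We ask what the best possible exponent is.

**Challenges.** Known communication lower bounds concern the final answer and do not grow with the length of the path. A bound per iteration raises three questions.

- *How quickly can the Newton matrix change along a central path?*
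- *Can a single path present the clients with a long sequence of unrelated hard problems?*
- *Why should these problems cost more bits than their solutions contain?*

**Theorem 1.1** (Informal main result, see Theorem D.1). *Assume the following.*

- *Problem (1) is split among a constant number $m\ge2$ of clients, and $\nu$ is large enough.*
- *The server must follow the central path while the path parameter halves.*

*Then the optimal number of bits, divided by $\sqrt\nu$, is as follows.*

| Barrier | Any protocol | Server keeps the Newton matrix |
|---|---|---|
| General | $\tilde\Theta(d^{5/3})$ | $\tilde\Theta(d^{2})$ |
| Blocks of dimension $k\le d$ | $\tilde\Omega(d^{4/3}k^{1/3})$ | $\tilde\Theta(d^{3/2}k^{1/2})$ |
| Linear programs ($k=1$) | $\tilde\Omega(d^{4/3})$ | $\tilde\Theta(d^{3/2})$ |

**Contributions.**

- We prove lower bounds per iteration that are superlinear in $d$ and persist on long paths. We know of no earlier bound of this kind. In particular, no protocol achieves $\tilde O(d^{3/2})$ on all instances of (1).
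- We give a matching protocol for general barriers. The best previous bound we know in this generality is the trivial $\tilde O(d^2)$.
- For blocks of constant dimension, we show that $3/2$ is the optimal exponent among methods in which the server approximates the Newton matrix.

**Organization.** Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 describes the protocol, and Section 5 sets out the lower bound. Section 6 treats three standard approaches, and Section 7 concludes. Proofs are in the appendix.

## 2 Related Work

**Distributed Optimization Methods.** Vempala, Wang and Woodruff [VWW20] and Ghadiri et al. [GLP+24] study the bits needed for regression and linear programming. For constantly many clients and short inputs, their lower bounds are of order $d^2$ in total. Arjevani and Shamir [AS15] prove round lower bounds for a restricted class of algorithms, and an $\Omega(d^2)$ bound for one round. The lower bounds for linear systems in [BHSW20, DEM26, Sha26] count matrix-vector products, so they do not apply to arbitrary messages.

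**Federated Interior Point Methods.** The closest work is [BSY23]. Its cost of about $n^{3/2}$ words is derived under the assumption $d\ge n$. The Newton matrix is then invertible only if $d=n$, so we work with $n>d$. We do not use its analysis, which inverts a sketched matrix of rank less than $d$.

The IPMs of [GLP+24, GJ25] follow a weighted path whose weights depend on the data of all clients. Our bounds concern the path of the barriers that the clients are given, as in [LSZ19, BSY23].

**Techniques.** We borrow the following:

- the information bound for Gap-Hamming [BGPW12];
- the use of a linear solver to detect small eigenvalues [BHSW20];
- rational approximation of the sign function by quadrature [Ste93];
- the determinant potential of online row sampling [CMP16];
- accelerated coordinate descent [LS13, AQRY16];
- lazy Hessian updates [LS15, LSZ19] and the omission of leading bits [GLP+24].

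## 3 Background

Section 3.1 collects notation, Section 3.2 recalls the central path, and Section 3.3 defines the communication problem.

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$ and $\|v\|_H=(v^\top Hv)^{1/2}$. For a matrix, $\|\cdot\|$ is the operator norm, $\|\cdot\|_*$ is the nuclear norm, and $\dagger$ denotes the pseudoinverse. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(d\nu)$. The number of clients $m\ge2$ and a sufficiently small accuracy $\epsilon>0$ are fixed. Constants, often written $C$, may depend on them.

### 3.2 Central Path Method

Client $i$ holds $A_i$, $c_i$, a compact convex body $K_i$, and a self-concordant barrier $\phi_i$ for $K_i$. The matrix $A$ has full row rank. The barrier $\phi=\sum_i\phi_i$ has parameter at most $\nu$, that is, $\|\nabla\phi(x)\|_{\nabla^2\phi(x)^{-1}}\le\sqrt\nu$.

The instance has *block size $k$* if every $K_i$ is a product of sets of dimension at most $k$, and $\phi_i$ is the sum of barriers for these sets. We write $k=\infty$ when there is no restriction.

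Let $\tau$ be the reciprocal of the path parameter, and put
$$\Psi_\tau(z)=\phi^*(A^\top z-\tau c)-b^\top z,\qquad z\in\mathbb R^d.$$
Given $z$, each client can compute its part of $x=\nabla\phi^*(A^\top z-\tau c)$. With $W=\nabla^2\phi(x)^{-1}$,
$$\nabla\Psi_\tau(z)=Ax-b,\qquad H:=\nabla^2\Psi_\tau(z)=AWA^\top .$$
We call $H$ the *Newton matrix* and $\delta_\tau(z)=\|Ax-b\|_{H^{-1}}$ the *Newton decrement*. The central path consists of the points with $\delta_\tau=0$.

**Fact 3.1** ([NN94], [Nes04, Section 4.1]). *Let $f$ be self-concordant with positive definite Hessian, and let $r=\|h\|_x:=\|h\|_{\nabla^2f(x)}$.*

- *(a) The quantity $f(x+h)-f(x)-\langle\nabla f(x),h\rangle$ is at least $r-\ln(1+r)$. If $r<1$, it is at most $-r-\ln(1-r)$.*
- *(b) If $r<1$, then $(1-r)^2\nabla^2f(x)\preceq\nabla^2f(x+h)\preceq(1-r)^{-2}\nabla^2f(x)$, and $\|\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h\|_x^*\le r^2/(1-r)$.*
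- *(c) If $\delta=\|\nabla f(x)\|_x^*<1$, then $f$ has a minimizer $x^*$, and $\|x-x^*\|_x\le\delta/(1-\delta)$.*
- *(d) The conjugate $f^*$ is self-concordant.*

### 3.3 Communication Model

The clients exchange bits with a server in any number of rounds. They share random coins, and local computation on real numbers is free.

**Definition 3.2** (Path following). All parties know $d,\nu,b$ and a warm start $(z_0,B_0)$ satisfying
$$\delta_1(z_0)\le\epsilon,\qquad B_0\preceq\nabla^2\Psi_1(z_0)\preceq2B_0.$$
With probability at least $2/3$, the server must output a curve $z(\tau)$ with $\delta_\tau(z(\tau))\le\epsilon$ for all $\tau\in[1,2]$. Let $\mathsf C(d,\nu,k)$ be the least worst-case number of bits that suffices.

Define $\mathsf C^{\rm mat}(d,\nu,k)$ in the same way, with the server also required to output matrices $B(\tau)\preceq\nabla^2\Psi_\tau(z(\tau))\preceq2B(\tau)$.

A short-step method produces such a curve from $O(\sqrt\nu)$ iterates (Appendix E.2). Thus $\mathsf C/\sqrt\nu$ is the amortized cost per iteration.

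The definition covers the usual primal-dual iterates. Suppose $Ax=b$, $s=c-A^\top y$ and $\|\tau s+\nabla\phi(x)\|_x^*\le\epsilon/2$. Then Fact 3.1(b,c), applied to $\phi+\tau\langle s,\cdot\rangle$, gives $\delta_\tau(\tau y)\le\epsilon$.

## 4 IPM under FL

### 4.1 Stability of the Newton Matrix

Repeated use of Fact 3.1(b) allows the Newton matrix to change by a factor $e^{O(T)}$ in $T$ iterations. Along a central path the change is only polynomial.

**Lemma 4.1.** *Let $x,x'$ be the central points at $\tau,\tau'\ge1$. Then*
$$\nabla^2\phi(x)\preceq16\,\big(1+\nu(\tau-\tau')^2\big)^2\,\nabla^2\phi(x').$$

### 4.2 Our Algorithm

We precondition with an approximation $B$ of the sum of the recent Newton matrices.

**Setup.** Put $\alpha=\epsilon/(10\sqrt\nu)$ and $\tau_j=(1+\alpha)^j$. Group the iterations into windows of length $T=\lceil d^{1/3}\rceil$. Initially $B=B_0$. Between windows, divide $B$ by $CT^5$. At the start of each window, client $i$ sets $R_i=0$.

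**Local update.** In iteration $j$, client $i$ computes $x_i,W_i$ at $(\tau_j,z_j)$ and adds $A_iW_iA_i^\top$ to $R_i$. The clients then take turns. While $B^{-1/2}R_iB^{-1/2}$ has a unit eigenvector $y$ with eigenvalue at least $1$:

- client $i$ subtracts $B^{1/2}yy^\top B^{1/2}$ from $R_i$ and broadcasts a rounding $\tilde y$ of $y$;
- everyone adds $B^{1/2}\tilde y\tilde y^\top B^{1/2}$ to $B$.

**Global update.** Let $H_j$ be the current Newton matrix. The parties run accelerated coordinate descent on $B^{-1/2}H_jB^{-1/2}$, with each client sending one number per step. They obtain $w$ with
$$\|w-H_j^{-1}\nabla\Psi_{\tau_j}(z_j)\|_{H_j}\le\epsilon/10.$$
The server outputs $z(\tau)=(\tau/\tau_j)(z_j-w)$ on $[\tau_j,\tau_{j+1})$, and everyone sets $z_{j+1}=(1+\alpha)(z_j-w)$.

**Communication cost.** In each window, the local updates cost $\tilde O(d^2)$ bits and the global updates cost $\tilde O(dT^3)=\tilde O(d^2)$ bits. Appendix E proves the following.

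**Theorem 4.2.** $\mathsf C(d,\nu,\infty)=\tilde O(d^2+d^{5/3}\sqrt\nu)$.

## 5 Theoretical Analysis

The lower bound passes through a two-party problem.

**Definition 5.1** (Batch solver). The parameters are integers $D\ge T\ge1$ and $E\ge1$, and a number $\lambda\in(0,1]$. For each *episode* $e\in[E]$:

- Alice holds a $D\times D$ matrix $0\preceq X_e\preceq I$, and Bob holds $0\preceq Y_e\preceq I$. Put $H_e=X_e+Y_e+\lambda^2I$.
- Both know vectors $g_{e,1},\dots,g_{e,T}$ with $\|g_{e,i}\|_{H_e^{-1}}\le1$.

A batch solver gives both parties vectors $w_{e,i}$ such that, with probability at least $2/3$, $\|w_{e,i}-H_e^{-1}g_{e,i}\|_{H_e}\le0.95$ for all $e,i$.

The first step places all these systems on one central path.

**Lemma 5.2** (Embedding). *Assume the following.*

- *$d\in\{2D+2,2D+3\}$ and $1\le k\le d$.*
- *$\nu\ge CE^2\log(2ET)\left(T^2+\dfrac{T^3}{\lambda D}+\dfrac{D}{\lambda k}\right)$.*

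*Then there is a batch solver of cost $\mathsf C(d,\nu,k)$. Also, $\mathsf C^{\rm mat}(d,\nu,k)$ bits suffice to give both parties, with probability at least $2/3$, matrices $B_e$ with $H_e/60\preceq B_e\preceq2H_e$ for all $e$. For $k=1$, the instances used are linear programs over a box with the logarithmic barrier.*

The second step stores a Gap-Hamming instance of length almost $D^2$ in the number of near-zero eigenvalues of $X+Y$. Put $\Lambda=\ln^9D$.

**Lemma 5.3** (Encoding). *For every large $D$ there are an integer $N\ge D^2/\Lambda$ and public-coin maps $\sigma\mapsto X$ and $\sigma'\mapsto Y$, from $\{\pm1\}^N$ to $D\times D$ matrices between $0$ and $I$, with the following property. Suppose*
$$\sqrt N\le|\langle\sigma,\sigma'\rangle|\le2\sqrt N\ln N,$$
*and let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $X+Y$. Then, with probability $1-o(1)$, there is an integer $1\le\kappa\le\Lambda$ such that:*

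- *$\mu_\kappa\le D^{-20}$, and $\mu_{\kappa+i}\ge(i/(D\Lambda))^2$ for all $i\ge1$;*
- *$\langle\sigma,\sigma'\rangle>0$ if and only if $\kappa$ is below a threshold depending only on $D$.*

With $\lambda\approx T/D$, fewer than $T$ eigenvalues lie below $\lambda^2$. Inverse iteration with $T$ vectors then reveals $\kappa$.

**Theorem 5.4.** *Assume the following.*

- *$D$ is large and $D^{1/3}\le T\le2D^{2/3}$.*
- *$\lambda=T/(4D\Lambda)$.*

*Then every batch solver uses $\Omega(ED^2/\log^{12}D)$ bits.*

With this $\lambda$, an episode occupies about $T+\sqrt{d^2/(kT)}$ iterations. The best choice is $T=(d^2/k)^{1/3}$. Each episode costs about $d^2$ bits, which gives $d^{4/3}k^{1/3}$ bits per iteration.

## 6 Compared to Standard Methods

**Model 1: send the Newton matrix.** This costs $\tilde O(d^2)$ bits per iteration.

**Model 2: freeze a preconditioner.** Send the Newton matrix every $T$ iterations and use conjugate gradients in between. Lemma 4.1 bounds the condition number by $O(T^8)$. The resulting estimate is $d^2/T+dT^4$ per iteration, which is at best $d^{9/5}$. Our protocol replaces $T^4$ by $T^2$, because coordinate descent depends on the average eigenvalue.

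**Model 3: compress the Newton matrix.** The server keeps a constant-factor approximation by sketching, lazy updates, or any other means. The optimal cost is $\tilde\Theta(d^{3/2}\sqrt{\min(k,d)})$ per iteration (Appendix F). This approach therefore cannot beat $d^{3/2}$ for linear programs. For general barriers it gains at most logarithmic factors over Model 1.

## 7 Conclusion and Discussion

The exponent of federated path following is $5/3$ for general barriers. For linear programs, our bounds place it between $4/3$ and $3/2$, and we do not determine it.

Our lower bounds apply to following a given path in the standard local-norm neighborhood. They do not apply to finding the optimum by other means, or to the wider neighborhoods that bound the error of each of many small blocks separately. Our protocol minimizes bits and uses many rounds. We have not optimized its dependence on the number of clients.

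# Appendix

**Roadmap.** Appendix A lists the published results we use. Appendices B and C prove Lemmas 5.3 and 5.2. Appendix D proves Theorem 5.4 and the main result. Appendix E analyzes the protocol, and Appendix F treats Model 3.

## A Probability Tools

Let $G$ be an $r\times r$ matrix from the Gaussian orthogonal ensemble (GOE), scaled to have limiting spectrum $[-2,2]$. Let $F$ be the semicircle distribution function. "With high probability" means with probability $1-o(1)$.

**Lemma A.1** ([OR10, Theorem 5 and Remark 8]). *If $j/r$ tends to a limit in $(0,1)$, then $(\lambda_j(G)-F^{-1}(j/r))\cdot r/\sqrt{\ln r}$ converges in distribution to a centered Gaussian.*

Apply this at the indices nearest to $rF(t)\pm\frac12\ln r$. It follows that, for any sequence $t\to1$, the number of eigenvalues below $t$ is within $\ln r$ of $rF(t)$ with high probability.

**Lemma A.2** ([APS+17, Theorem 1]). *The expected number of eigenvalues of $G$ in an interval of length $a$ is at most $Cra$.*

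**Lemma A.3** ([Sza91]). *The $i$-th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $ti/\sqrt n$ with probability at most $(Ct)^{i^2}$.*

We also use two standard facts. First, $\|G\|\to2$ in probability. Second, for $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.

**Lemma A.4** (Gap-Hamming). *There is a constant $\epsilon_1>0$ with the following property. Suppose Alice and Bob hold $E$ pairs $\sigma_e,\sigma'_e\in\{\pm1\}^N$. Suppose that on every input, for each $e$ with $|\langle\sigma_e,\sigma'_e\rangle|\ge\sqrt N$, a public-coin protocol finds the sign of this inner product with probability at least $1-\epsilon_1$. Then the protocol uses $\Omega(EN)$ bits.*

This is the $\Omega(N)$ bound on the information cost of one pair under the uniform distribution [BGPW12], combined with the direct sum theorem for information cost [BBCR13].

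## B Encoding Gap-Hamming in a Spectrum

We prove Lemma 5.3. Let $r$ be the largest integer with $2r(2\ell+1)\le D$, where $\ell=2\lceil40\ln^2r\rceil+1$. Put $N=\lfloor r^2/\ln^4r\rfloor$. Then $r=\Theta(D/\log^2D)$ and $N\ge D^2/\Lambda$.

### B.1 From an inner product to an eigenvalue count

Draw public independent GOE matrices $G_1,\dots,G_N$. Set
$$G_A=\frac1{\sqrt{2N}}\sum_i\sigma_iG_i,\qquad G_B=\frac1{\sqrt{2N}}\sum_i\sigma'_iG_i,\qquad M=G_A+G_B-I.$$
Then $M$ is distributed as $\theta G-I$, where $\theta^2=1+\langle\sigma,\sigma'\rangle/N$.

Let $p$ be the number of negative eigenvalues of $M$. By Lemma A.1, $|p-rF(1/\theta)|\le\ln r$ with high probability. By the hypothesis on $\langle\sigma,\sigma'\rangle$, the quantity $r|F(1/\theta)-F(1)|$ is $\Omega(\ln^2r)$ and $O(\ln^3r)$. Put
$$p_0=\lfloor rF(1)-\ln^4r\rfloor,\qquad\kappa=p-p_0.$$
With high probability $1\le\kappa\le2\ln^4r$, and $\langle\sigma,\sigma'\rangle>0$ exactly when $\kappa<rF(1)-p_0$.

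With high probability we also have
$$\|G_A\|,\|G_B\|\le2,\qquad r^{-2}I\preceq|M|\preceq5I,\qquad\operatorname{tr}|M|^{-1}\le r\ln^2r.\tag{2}$$
Indeed, by Lemma A.2, an eigenvalue of $M$ lies in $[-r^{-2},r^{-2}]$ with probability $O(1/r)$. By the same lemma, the sum of $1/|x|$ over eigenvalues with $r^{-2}\le|x|\le5$ has expectation $O(r\ln r)$. From now on we condition on $G_A,G_B$ with all these properties.

### B.2 From the count to a kernel

Let $\Pi_-$ project onto the negative eigenspace of $M$. Let $\Pi$ project onto the range of an independent public $r\times p_0$ Gaussian matrix $\Gamma$. Define
$$S=I-2\Pi+\operatorname{sgn}M=2(I-\Pi-\Pi_-).$$

Let $s_1\le\dots\le s_{p_0}$ be the singular values of $\Pi_-$ restricted to the range of $\Pi$. They are positive almost surely. By Jordan's decomposition for two projections, $\mathbb R^r$ splits into:

- planes on which $S$ has eigenvalues $\pm2s_i$;
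- lines on which $S=\pm2$;
- the space $\operatorname{range}\Pi_-\cap\ker\Pi$, of dimension $\kappa$, on which $S=0$.

The value $s_i$ is at least the $i$-th smallest singular value of $\Pi_-\Gamma$ divided by $\|\Gamma\|$. In a basis of the negative eigenspace, $\Pi_-\Gamma$ is a $p\times p_0$ Gaussian matrix. Deleting $\kappa$ rows can only decrease its singular values. Lemma A.3 with $t=(\ln r)^{-1/2}$ and a union bound give $s_i\ge i/(3r\sqrt{\ln r})$ for all $i$, with high probability. Hence the event
$$\mathcal E=\{\operatorname{tr}|S^\dagger|\le r\ln^2r\}$$
has high probability.

The law of $S$ is invariant under conjugation by orthogonal maps that preserve the positive and negative eigenspaces of $M$. So $\mathbb E[|S^\dagger|\mathbf 1_{\mathcal E}]$ acts as a scalar on each of these two spaces. Both have dimension $\Theta(r)$, so both scalars are $O(\ln^2r)$. By (2) and Markov's inequality, with high probability
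$$\operatorname{tr}\big(|S^\dagger|(I+|M|^{-1})\big)\le r\ln^5r.\tag{3}$$

### B.3 Making the construction additive

Put $h=1/(2\ln r)$ and $\eta_j=e^{jh}$ for $|j|\le(\ell-1)/2$. Define the odd function
$$\varrho(x)=\frac{2h}\pi\sum_j\frac{\eta_jx}{x^2+\eta_j^2},\qquad\text{so that}\qquad\varrho(e^t)=\frac h\pi\sum_j\operatorname{sech}(t-jh).$$
By Poisson summation, the last expression summed over all $j\in\mathbb Z$ equals
$$\sum_{l\in\mathbb Z}\operatorname{sech}(\pi^2l/h)\,e^{2\pi\mathrm ilt/h}=1+O(r^{-19}).$$
For $|t|\le2\ln r$, the omitted terms contribute $O(r^{-18})$. Thus $\|\varrho(M)-\operatorname{sgn}M\|\le r^{-17}$.

Define
$$\mathcal M_j=\frac1{1+\eta_j}\begin{pmatrix}M&\eta_jI\\\eta_jI&-M\end{pmatrix},\qquad Q_j=\sqrt{\frac{2h\eta_j}{\pi(1+\eta_j)}}\begin{pmatrix}I\\0\end{pmatrix}.$$
Let $\mathcal M=\bigoplus_j\mathcal M_j$, and let $Q$ stack the $Q_j$. The matrix $\mathcal M_j^2$ is block diagonal, with both blocks equal to $(M^2+\eta_j^2I)/(1+\eta_j)^2$. Therefore
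$$Q^\top\mathcal M^{-1}Q=\varrho(M),\qquad Q^\top\mathcal M^{-2}Q\preceq\ell h\,(I+|M|^{-1}),\qquad\|\mathcal M^{-1}\|_*\le2\ell\operatorname{tr}(I+|M|^{-1}).\tag{4}$$

Set
$$L=\begin{pmatrix}I-2\Pi&Q^\top\\Q&-\mathcal M\end{pmatrix},\qquad P=\begin{pmatrix}I&0\\\mathcal M^{-1}Q&I\end{pmatrix}.$$
Let $L_0$ be $L$ with $\operatorname{sgn}M-\varrho(M)$ added to its upper left block. Then
$$\|L-L_0\|\le r^{-17},\qquad P^\top L_0P=S\oplus(-\mathcal M).$$
In particular, $\dim\ker L_0=\kappa$.

The matrix $L^-=P\,(S^\dagger\oplus-\mathcal M^{-1})\,P^\top$ satisfies $L_0L^-L_0=L_0$. So $L_0^\dagger$ is the compression of $L^-$ to the range of $L_0$. By (2), (3) and (4),
$$\|L_0^\dagger\|_*\le\|\mathcal M^{-1}\|_*+\operatorname{tr}\big(|S^\dagger|(I+Q^\top\mathcal M^{-2}Q)\big)=O(r\ln^6r).$$
The $i$-th smallest nonzero singular value of $L_0$ is at least $i/\|L_0^\dagger\|_*$. Hence $L$ has $\kappa$ singular values at most $r^{-17}$, and its $(\kappa+i)$-th smallest singular value is $\Omega(i/(r\ln^6r))$.

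### B.4 The matrices $X$ and $Y$

The matrix $L$ is affine in $G_A+G_B$. So $L/\ln r=L_A+L_B$, where Bob's term $L_B$ is the part linear in $G_B$ and Alice knows $L_A$. By (2) and $\|Q\|^2=O(\ln r)$, both terms have norm at most $1/2$. Put
$$P_A=(L_A,\ -\tfrac12I),\qquad P_B=(L_B,\ \tfrac12I),\qquad X=P_A^\top P_A,\qquad Y=P_B^\top P_B.$$
Pad $X$ with an identity block and $Y$ with zeros to reach size $D$. A player whose matrix has norm above $1$ replaces it by $0$; this does not happen under (2).

We have
$$\begin{pmatrix}I&I\\0&I\end{pmatrix}\begin{pmatrix}P_A\\P_B\end{pmatrix}=\begin{pmatrix}L/\ln r&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\L_B&\frac12I\end{pmatrix}.$$
The two triangular factors and their inverses have bounded norm. So the ordered eigenvalues of $X+Y$ agree, up to constant factors, with the squared singular values of $(L/\ln r)\oplus I$. This proves Lemma 5.3. ∎

## C Embedding Linear Systems in a Central Path

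We prove Lemma 5.2. Two equations act as a clock that activates one episode at a time. While an episode is active, a sequence of scalar variables flip from $-1$ to $1$ and present its right-hand sides in turn.

### C.1 Two kinds of blocks

An *interval* is $[-1,1]$ with barrier $\beta(\xi)=-\ln(1-\xi^2)$. The inverse of $\beta'$ is $\chi(t)=t/(1+\sqrt{1+t^2})$. It satisfies
$$|\chi(t)-\operatorname{sgn}t|\le\frac1{|t|},\qquad\chi'(t)=\frac1{\sqrt{1+t^2}\,(1+\sqrt{1+t^2})}\le\min\Big(\frac12,\frac1{t^2}\Big).\tag{5}$$

Let $k'=\max(1,k-1)$. A *double cone* is the set $\{(\xi,u)\in\mathbb R\times\mathbb R^{k'}:|\xi|+\|u\|\le1\}$ with the barrier
$$-\ln\big((1-\xi)^2-\|u\|^2\big)-\ln\big((1+\xi)^2-\|u\|^2\big),$$
which has parameter $4$. At $(\xi,0)$ its gradient is $(2\beta'(\xi),0)$ and its Hessian is $2\beta''(\xi)I$. So the dual argument $(2t,0)$ gives the point $(\chi(t),0)$ and the weight $W=\frac12\chi'(t)I$.

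For $k'=1$ this barrier equals $\beta(\xi+u)+\beta(\xi-u)$. The block is then two intervals, after a change of variables.

A *bundle* consists of $\lceil(d-2)/k'\rceil$ double cones. The first $d-2$ of their concatenated $u$-coordinates form the *vector* of the bundle.

### C.2 The instance

Put $q=\lfloor D/T\rfloor$. In $\mathbb R^{d-2}$, choose mutually orthogonal subspaces $V$ of dimension $D-T$ and $Z_0,\dots,Z_{q-1}$ of dimension $T$. For $e\in[E]$, choose a public isometry $\iota_e:\mathbb R^D\to V\oplus Z_{e\bmod q}$ that sends every $g_{e,i}$ into $Z_{e\bmod q}$. Put
$$\bar X_e=\iota_eX_e\iota_e^\top+I-\iota_e\iota_e^\top,\qquad\bar Y_e=\iota_eY_e\iota_e^\top.$$
For the other integers $e\in[-2E,2E]$, put $\bar X_e=I$ and $\bar Y_e=0$. In all cases let $\bar H_e=\bar X_e+\bar Y_e+\lambda^2I$.

Put $\gamma=\sqrt\epsilon$. Define $f_{8Te+i}=\gamma\,\iota_eg_{e,i}$ for $e\in[E]$ and $i\in[T]$, and $f_j=0$ for all other integers $j$. Since $H_e\preceq3I$, we have $\|f_j\|\le1$.

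The remaining parameters are
$$\bar E=4E+1,\qquad J=8T\bar E,\qquad p=2\lceil(d-2)/k'\rceil,$$
$$R=\Big\lceil\frac{C\ln J}\lambda\Big\rceil,\qquad R'=\Big\lceil C\Big(1+\frac1{\lambda q}\Big)\ln J\Big\rceil,\qquad N_0=1000\,(R'J^2+2pR\bar E^2).$$

The variables are:

- $N_0$ intervals $\omega_l$, with mean $\bar\omega$;
- $J$ intervals $\zeta_h$, indexed by $h\in\mathbb Z+\frac12$ with $|h|<J/2$;
- for each $|e|\le2E$, two bundles with vectors $u_e,u'_e$, whose $p$ cones have first coordinates $\xi_{e,l}$;
- one further bundle with vector $u^*$.

Let $a_h=\frac12(f_{h-1/2}-f_{h+1/2})$. The program minimizes
$$-\sum_l\omega_l+R'\sum_hh\,\zeta_h+2R\sum_{e,l}e\,\xi_{e,l}$$
subject to
$$\sum_h\zeta_h-10J\bar\omega=-5J,\qquad2\sum_{e,l}\xi_{e,l}-20p\bar E\bar\omega=-10p\bar E,\tag{6}$$
$$\sum_ha_h\zeta_h+\sum_e\big(\bar X_e^{1/2}u_e+\bar Y_e^{1/2}u'_e\big)+\lambda u^*=0.\tag{7}$$

Bob holds the bundles of the $u'_e$, and Alice holds the rest. Any further client holds an interval with zero column and zero cost. The $d$ equations are independent. The barrier parameter is $O(N_0)$, which is within the bound of the lemma.

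Write the dual variable as $z=(z_1,z_2,v)$, where $v$ belongs to (7). At $v=0$, all $u$-coordinates vanish, and
$$\zeta_h=\chi(z_1-\tau R'h),\qquad\xi_{e,l}=\chi(z_2-\tau Re),\qquad\omega_l=\chi(\tau-\Delta),$$
where $\Delta=10(Jz_1+2p\bar Ez_2)/N_0$.

### C.3 The clock

**Lemma C.1.** *Let $|e|\le E$, $i\in[T]$ and $j=8Te+i$. There are a public $\tau^j\in[1.1,1.6]$ and a public point $z^j=(\tau^jR'j,z_2,0)$ at which (6) holds, with $|z_2-\tau^jRe|\le2$. Moreover, $\tau^j>1.3$ if $e\ge1$, and $\tau^j<1.3$ if $e=-E$.*

*Proof.* For $\tau\in[1,2]$, set $z_1=\tau R'j$ and $\rho(\tau)=J^{-1}\sum_h\zeta_h$. We have $\sum_h\operatorname{sgn}(j-h)=2j$. By (5) and the choice of $R'$, it follows that $|J\rho-2j|\le1$. Hence $|\bar E\rho-2e|\le3/8$ and $|\rho|<1/2$.

Next consider the equation
$$\sum_{e'}\chi(z_2-\tau Re')=\bar E\rho.$$
Its left side is strictly increasing in $z_2$. At $z_2=\tau Re\pm2$ it is within $1/8$ of $2e\pm\chi(2)$, by (5) and the choice of $R$. Since $\chi(2)>0.6$, there is a unique solution $z_2$. It depends continuously on $\tau$ and satisfies $|z_2-\tau Re|\le2$.

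With these choices, both equations (6) reduce to $\bar\omega=\frac12+\frac\rho{10}$, that is,
$$\tau-\Delta=\beta'\big(\tfrac12+\tfrac\rho{10}\big).$$
Since $|z_1|\le R'J$ and $|z_2|\le R\bar E$, we have $|\Delta|\le0.01$. The right side lies in $[1.12,1.58]$. The intermediate value theorem gives a solution $\tau^j\in[1.1,1.6]$.

If $e\ge1$, then $\rho>0$ and the right side exceeds $4/3$. If $e=-E$, then $\rho\le-0.325$ and the right side is below $1.2$. ∎

### C.4 The Newton system at $z^j$

Fix $j=8Te+i$ as in Lemma C.1. Let $\mathcal H$ be the Newton matrix at $(\tau^j,z^j)$.

**The intervals $\zeta_h$.** We claim that
$$\Sigma:=\sum_h\frac{\|a_h\|_{\bar H_e^{-1}}}{R'|j-h|}\le\frac\epsilon4.\tag{8}$$
A nonzero $a_h$ has $8Te'<h<8Te'+T+1$ for some $e'\in[E]$. It lies in $Z_{e'\bmod q}$ and has Euclidean norm at most $1$. There are three cases.

- If $e'=e$, then $\|a_h\|_{\bar H_e^{-1}}\le\gamma$.
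- If $e\notin[E]$ or $e'\not\equiv e\pmod q$, then $\bar H_ea_h=(1+\lambda^2)a_h$. So $\|a_h\|_{\bar H_e^{-1}}\le1$.
- Otherwise, $\|a_h\|_{\bar H_e^{-1}}\le1/\lambda$ and $|j-h|\ge7T|e-e'|$. Here $e-e'$ is a nonzero multiple of $q$, and each $e'$ contributes at most $T+1$ terms.

Summing gives $\Sigma=O\big((1+1/(\lambda q))\ln J/R'\big)$, which proves (8).

**The gradient.** Telescoping gives $\sum_ha_h\operatorname{sgn}(j-h)=-f_j$. By (5) and Lemma C.1,
$$\nabla\Psi_{\tau^j}(z^j)=(0,0,-f_j+f'),\qquad\|f'\|_{\bar H_e^{-1}}\le\Sigma.\tag{9}$$

**The Hessian.** The weight matrix $W$ is diagonal. The $u$-coordinates contribute only to the $vv$-block of $\mathcal H$, and their contribution is
$$U=\frac12\sum_{e'}\chi'(z_2-\tau^jRe')\,(\bar X_{e'}+\bar Y_{e'})+\frac{\lambda^2}4I.$$
The coefficient of the term $e'=e$ lies in $[1/15,1/4]$. By (5), the terms with $e'\ne e$ have total norm $O(R^{-2})\le\lambda^2/4$. Thus $\bar H_e/15\preceq U\preceq\bar H_e/2$.

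The $\zeta_h$ add at most $\Sigma^2\bar H_e$ to the $vv$-block. Therefore
$$\mathcal H\succeq0\oplus\tfrac1{15}\bar H_e,\qquad\mathcal H_{vv}\preceq\bar H_e.\tag{10}$$
Taking the Schur complement gives
$$\bar H_e^{-1}\preceq(\mathcal H^{-1})_{vv}\preceq15\bar H_e^{-1}.\tag{11}$$

### C.5 The reduction

**Warm start.** Take $e=-E$ and $i=1$. Then $f_j=0$, so (8), (9) and (11) give $\delta_{\tau^j}(z^j)\le\epsilon$.

Let $B_0$ be $\mathcal H$ with the terms $e'\ne e$ removed from $U$. This matrix is public. The removed terms are dominated by the retained term $\lambda^2I/4$, so $B_0\preceq\mathcal H\preceq2B_0$.

Multiply $c$ by this $\tau^j$, so that the warm start occurs at time $1$. By Lemma C.1, the times of all episodes $e\in[E]$ then lie in $[1,2]$. We keep the unscaled times in the notation.

**Simulation.** Alice and Bob run the path-following protocol. Each sends the other the messages intended for the server, so both can simulate the server.

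**Decoding.** Let $e\in[E]$, and let $z'$ be a correct output at time $\tau^j$, with last component $v'$. Its decrement is at most $\gamma^2$. By (9) and (11), the decrement of $z^j$ is $O(\gamma)$. Fact 3.1(c) places both points within $O(\gamma)$ of the minimizer. Fact 3.1(b) then gives
$$\|z'-z^j+\mathcal H^{-1}\nabla\Psi_{\tau^j}(z^j)\|_{\mathcal H}=O(\gamma^2).$$
Together with (8)–(11), this yields $\|v'-(\mathcal H^{-1})_{vv}f_j\|_{\bar H_e}=O(\gamma^2)$. By (11),
$$\big\|\tfrac1{15}(\mathcal H^{-1})_{vv}f_j-\bar H_e^{-1}f_j\big\|_{\bar H_e}\le\tfrac{14}{15}\gamma.$$
The range of $\iota_e$ is invariant under $\bar H_e$, and $\iota_e^\top\bar H_e\iota_e=H_e$. So $w_{e,i}=\iota_e^\top v'/(15\gamma)$ has error at most $14/15+O(\gamma)\le0.95$.

Finally, the Newton matrix at $z'$ is within a factor $2$ of $\mathcal H$. If the server also outputs a matrix $B$ at this time, then (10) shows that $B_e=\iota_e^\top B_{vv}\iota_e$ lies between $H_e/60$ and $2H_e$. ∎

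## D Main Result

### D.1 Proof of Theorem 5.4

Suppose a batch solver uses $\mathcal C$ bits. Note that $\lambda\ge1/D$.

**Step 1: high accuracy.** Consider any $ET$ public right-hand sides of Euclidean norm at most $D$. We solve all the systems to Euclidean error $D^{-50}$, with probability at least $1-1/D$, using
$$O(\log^2D)\,(\mathcal C+ETD\log D)\quad\text{bits}.$$

For each system $Hw=g$, maintain a public $w$ with $\|w-H^{-1}g\|_H\le\eta$. Start with $w=0$ and $\eta=D^2$. Repeat the following on all systems in parallel.

1. Exchange $Xw$ and $Yw$ to precision $D^{-200}$. The approximate residual $g-Hw$, divided by $1.001\eta$, is a valid right-hand side.
2. Run the solver $O(\log D)$ times. Each run gives a candidate for the new $w$. With probability at least $1-D^{-2}$, some run succeeds, and all its candidates have error at most $0.96\eta$.
3. Discard candidates of norm above $D^4$. For the others, exchange their products with $X$ and $Y$ to the same precision. Keep the one with the least computed value of $w^\top Hw-2g^\top w$.

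The last expression is the squared error plus a constant. So $\eta$ may be replaced by $0.97\eta$. After $O(\log D)$ repetitions, $\eta\le D^{-51}$, as required.

**Step 2: finding $\kappa$.** Given $E$ Gap-Hamming pairs of length $N$, encode pair $e$ as $(X_e,Y_e)$ using Lemma 5.3. We process all episodes in parallel. Fix an episode for which the conclusion of that lemma holds.

At most $\kappa+T/4\le T/2$ eigenvalues of $X+Y$ are below $\lambda^2$. Let the columns of $V_1$ be orthonormal eigenvectors for them. Draw a public $D\times T$ Gaussian matrix $\Gamma$, and replace it by $0$ if its norm exceeds $3\sqrt D$. With high probability, $V_1^\top\Gamma$ has a right inverse of norm at most $1$.

Let $\mathcal F=\lambda^2(X+Y+\lambda^2I)^{-1}$, which is a contraction, and let $s=\lceil30\log_2D\rceil$. Applying Step 1 $s$ times gives a public matrix $U$ with $\|U-\mathcal F^s\Gamma\|\le D^{-40}$.

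Let $v$ be a unit vector in the span of the first $\kappa$ eigenvectors, and put $a=(V_1^\top\Gamma)^\dagger V_1^\top v$. Then $\|a\|\le1$. The vector $\Gamma a-v$ lies in the orthogonal complement of $V_1$, where $\mathcal F\preceq I/2$. Hence
$$\|Ua-v\|\le D^{-40}+2^{-s}\cdot4\sqrt D+sD^{-20}/\lambda^2\le D^{-17}.$$

So the compression of $X+Y$ to the range of $U$ has at least $\kappa$ eigenvalues below $D^{-19}$. By interlacing, its other eigenvalues are at least $\mu_{\kappa+1}\ge D^{-3}$. The players exchange their compressions, using $O(T^2\log D)$ bits, and read off $\kappa$.

**Step 3: large inner products.** For each pair, the players also exchange $\lceil N/\ln N\rceil$ random coordinates. By Chebyshev's inequality, this estimates $\langle\sigma,\sigma'\rangle$ within $\frac12\sqrt N\ln N$ with high probability. If the estimate exceeds $\sqrt N\ln N$ in absolute value, they output its sign. Otherwise they answer using $\kappa$.

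Every pair with $|\langle\sigma,\sigma'\rangle|\ge\sqrt N$ is now answered correctly with probability $1-o(1)$, whatever the other pairs are. Lemma A.4 gives
$$O(\log^3D)\,(\mathcal C+ETD\log D)+O(EN/\log N)\ge\Omega(EN).$$
Since $TD\log^4D=o(N)$ and $N\ge D^2/\Lambda$, the theorem follows. ∎

### D.2 Formal statement

**Theorem D.1** (Formal main result). *There is a constant $C$ such that the following holds. Assume:*

- *$d\ge C$ and $1\le k\le d$;*
- *$\nu\ge(d^2/k)^{2/3}\log^C(d\nu)$.*

*Then*
$$\mathsf C(d,\nu,k)=\tilde\Omega(d^{4/3}k^{1/3}\sqrt\nu),\qquad\mathsf C(d,\nu,\infty)=\tilde\Theta(d^{5/3}\sqrt\nu),$$
$$\mathsf C^{\rm mat}(d,\nu,k)=\tilde\Theta(d^{3/2}k^{1/2}\sqrt\nu),\qquad\mathsf C^{\rm mat}(d,\nu,\infty)=\tilde\Theta(d^2\sqrt\nu).$$

*Proof.* Take
$$D=\lfloor d/2\rfloor-1,\qquad T=\lceil(d^2/k)^{1/3}\rceil,\qquad\lambda=\frac T{4D\Lambda},\qquad E=\Big\lfloor\frac{\sqrt\nu}{T\log^6(d\nu)}\Big\rfloor\ge1.$$
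Lemma 5.2 needs a barrier parameter of $O(E^2T^2\Lambda\log(2ET))$, which is at most $\nu$. Theorem 5.4 then gives
$$\mathsf C(d,\nu,k)=\tilde\Omega(Ed^2)=\tilde\Omega(d^{4/3}k^{1/3}\sqrt\nu).$$
Taking $k=d$ and using Theorem 4.2 gives the second claim. The bounds on $\mathsf C^{\rm mat}$ are proved in Appendix F. ∎

## E Central Path

### E.1 Proof of Lemma 4.1

On the path, $\tau c+\nabla\phi(x)$ lies in the range of $A^\top$, and $A\dot x=0$. Differentiating in $\tau$ gives
$$\|\dot x\|_x^2=-c^\top\dot x=\langle\nabla\phi(x),\dot x\rangle/\tau\le\sqrt\nu\,\|\dot x\|_x.$$
Thus $|c^\top\dot x|\le\nu$, and
$$\langle\nabla\phi(x')-\nabla\phi(x),x'-x\rangle=(\tau-\tau')\,c^\top(x'-x)\le\nu(\tau-\tau')^2=:\Delta.$$

Let $\mathcal B(y)=\phi(y)-\phi(x)-\langle\nabla\phi(x),y-x\rangle$. By convexity, $\mathcal B(x')\le\Delta$. Take $h$ with $\|h\|_{x'}=1/2$. The upper bound in Fact 3.1(a), applied at $x'$, gives
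$$\mathcal B(x'+h)+\mathcal B(x'-h)\le2\Delta+1.$$
The lower bound in Fact 3.1(a) gives $\|y-x\|_x\le2\mathcal B(y)+1$. Therefore
$$2\|h\|_x\le\|x'+h-x\|_x+\|x'-h-x\|_x\le4\Delta+4.$$
So $\|h\|_x\le4(1+\Delta)\|h\|_{x'}$. ∎

The rest of this appendix proves Theorem 4.2.

### E.2 Centrality

Suppose $\delta_{\tau_j}(z_j)\le\epsilon$. By Fact 3.1(b),
$$\delta_{\tau_j}(z_j-w)\le\epsilon/10+O(\epsilon^2)\le\epsilon/2.$$
Multiplying $z$ and $\tau$ by $1+a$, with $0\le a\le\alpha$, multiplies the dual argument $A^\top z-\tau c=\nabla\phi(x)$ by $1+a$. In the local norm of $\phi^*$, this is a move of length at most $a\sqrt\nu\le\epsilon/10$.

So $x$ moves by at most $\epsilon/9$ in $\|\cdot\|_x$, and $W$ changes by a factor $1+O(\epsilon)$. Since $\|Ah\|_{H^{-1}}\le\|h\|_x$, the decrement stays below $\epsilon$. By induction the output is correct, and there are $O(\sqrt\nu)$ iterations.

By Fact 3.1(b,c), each $H_j$ is within a constant factor of the Newton matrix on the path. Lemma 4.1 therefore gives
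$$H_j\preceq C(1+|j-l|)^4H_l.\tag{12}$$

### E.3 The preconditioner

Number the iterations of a window $1,\dots,T$, and put $S_j=H_1+\dots+H_j$. Let $B'$ be the value of $B$ at the start of the window. Assume inductively that $B'\preceq H_1\preceq\operatorname{poly}(d)B'$.

Let $B^*$ be $B'$ plus the exact rank-one matrices subtracted so far. In iteration $j$,
$$B^*=B'+S_j-\sum_iR_i,\qquad R_i\succeq0.$$
Round so that $\|y-\tilde y\|\le\eta=1/(Cd)$. The matrix $B$ only increases within a window. So after $Q$ updates,
$$B\preceq2B^*+2Q\eta^2B,\qquad B^*\preceq2B+2Q\eta^2B.$$
As long as $Q\eta^2\le1/4$, this gives $B\preceq4B^*\preceq8S_j$ and $B^*\preceq3B$.

Each update multiplies $\det B$ by at least $3/2$, while $S_T\preceq\operatorname{poly}(d)B'$ by (12). Hence $Q=O(d\log d)$, and the condition on $Q$ never fails. The updates cost $\tilde O(d^2)$ bits per window.

After the local update, every $R_i\preceq B$. Thus
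$$S_j/(m+3)\preceq B\preceq8S_j.\tag{13}$$
By (12) and (13), dividing $B$ by $CT^5$ restores the inductive assumption for the next window.

Put $\tilde H_j=B^{-1/2}H_jB^{-1/2}$. By (12) and (13),
$$\mu I\preceq\tilde H_j\preceq(m+3)I,\qquad\mu=1/(CT^5).$$
For $j\ge2$ we have $\operatorname{tr}(S_j^{-1}H_j)\le\ln\det S_j-\ln\det S_{j-1}$. Summing and using (13),
$$\sum_{j\le T}\operatorname{tr}\tilde H_j=O(d\log d).\tag{14}$$

### E.4 The solver

**The right-hand side.** The vector $g=B^{-1/2}(Ax-b)$ has norm $O(1)$, although the summands $B^{-1/2}A_ix_i$ may be large. Each client rounds its summand and sends every coordinate modulo a large constant. This determines $g$ to precision $(d\nu)^{-C}$, using $\tilde O(d)$ bits. A further $\tilde O(d)$ bits give public numbers $L_l\in[\tilde H_{ll},2\tilde H_{ll}]$, where $\tilde H=\tilde H_j$.

**The iteration.** We minimize $f(y)=\frac12y^\top\tilde Hy-g^\top y$ by accelerated coordinate descent [LS13, AQRY16]. We include the short analysis in order to control rounding. Put
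$$\pi_l=\frac{\sqrt{L_l}}{\sum_i\sqrt{L_i}},\qquad\theta=\frac{\sqrt\mu}{\sum_i\sqrt{L_i}}.$$
Start from $u=v=0$. In each step, publicly sample $l\sim\pi$ and set
$$y=\frac{u+\theta v}{1+\theta},\qquad u^+=y-\frac{\partial_lf(y)}{L_l}e_l,\qquad v^+=(1-\theta)v+\theta y-\frac{\theta\,\partial_lf(y)}{\mu\pi_l}e_l.$$

For the analysis, translate so that the minimizer is $0$ and $f(0)=0$. Let $V=f(u)+\frac\mu2\|v\|^2$. We have $f(u^+)\le f(y)-(\partial_lf(y))^2/(2L_l)$. Since $\theta^2/(\mu\pi_l)=\pi_l/L_l$, the squared derivatives cancel in $\mathbb EV^+$. Using $\theta(v-y)=y-u$, we obtain
$$\mathbb EV^+\le f(y)+\tfrac\mu2\big((1-\theta)\|v\|^2+\theta\|y\|^2\big)-\theta\langle\nabla f(y),y\rangle+(1-\theta)\langle\nabla f(y),u-y\rangle\le(1-\theta)V.$$
The last step uses convexity and $\langle\nabla f(y),y\rangle\ge f(y)+\frac\mu2\|y\|^2$.

**Rounding.** The function $\sqrt V$ is a norm of $(u,v)$. If each partial derivative has error at most $\eta'$, Minkowski's inequality gives
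$$(\mathbb EV_t)^{1/2}\le(1-\theta)^{t/2}V_0^{1/2}+\operatorname{poly}(d)\,\eta',\qquad V_0\le\operatorname{poly}(d).$$
Take $\eta'=(d\nu)^{-C}$ and $t=O(\theta^{-1}\log(d\nu))$. By Markov's inequality, except with probability $(d\nu)^{-2}$, the vector $w=B^{1/2}u$ has the required accuracy and all transmitted numbers have $O(\log(d\nu))$ bits. A union bound covers all iterations.

**Total cost.** By Cauchy–Schwarz and (14), the number of steps in a window is, up to a logarithm,
$$\sum_{j\le T}\sqrt{2d\operatorname{tr}\tilde H_j/\mu}\le\sqrt{2dT\cdot O(d\log d)\cdot CT^5}=\tilde O(dT^3).$$
There are $O(1+\sqrt\nu/T)$ windows, each costing $\tilde O(d^2)$ bits. ∎

## F Keeping the Newton Matrix

**Lower bound.** Use Lemma 5.2 with $T=1$, $\lambda=1/50$, $Y_e=0$ and $g_{e,1}=0$. This permits $E=\tilde\Omega(\sqrt{\nu k/d})$ episodes.

Let $r=\lfloor D/2\rfloor$. By a volume argument, the operator-norm unit ball of $r\times r$ matrices contains $2^{r^2}$ matrices at pairwise distance at least $1/2$. For each such matrix $M$, put $X_M=\frac12(M,-I)^\top(M,-I)$, padded with zeros if $D$ is odd.

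For $M\ne M'$, choose a unit vector $v$ with $\|(M-M')v\|\ge1/2$, and let $y=(v,Mv)$. Then
$$y^\top(X_M+\lambda^2I)y\le2\lambda^2,\qquad y^\top(X_{M'}+\lambda^2I)y\ge1/8.$$
The ratio exceeds $120$, so $B_e$ determines which $M$ Alice used in episode $e$. Bob therefore learns $Er^2$ arbitrary bits with probability at least $2/3$. This gives
$$\mathsf C^{\rm mat}(d,\nu,k)=\Omega(Ed^2)=\tilde\Omega(d^{3/2}\sqrt{k\nu}).$$

**Upper bound.** Use the iterates of Appendix E.2 with the standard lazy update, in windows of length $T=\lceil\sqrt{d/k}\rceil$. At the start of a window, the clients send their matrices $A_iW_iA_i^\top$.

Measure the movement of a block by the local norm of the change in its dual argument. Refresh the block when its accumulated movement since the last refresh exceeds $1/100$. A refresh sends the old and new values of the block's columns of $AW^{1/2}$, which takes $O(kd)$ numbers.

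In one iteration, the squared movements of all blocks sum to $O(1)$. By Cauchy–Schwarz, each refresh uses $\Omega(1/T)$ squared movement. So a window has $O(T^2)$ refreshes and sends $O(d^2+kdT^2)=O(d^2)$ numbers.

Express each message in coordinates where the previous public approximation is the identity. Its entries are then bounded. By (12), rounding errors of size $d^{-C}$ remain negligible throughout the window. By Fact 3.1(b), the public matrix is within a factor $1.05$ of the Newton matrix at every iterate and output point.

A constant multiple of this matrix is a valid $B(\tau)$. With the gradient sent as in Appendix E.4, it also gives the Newton step to the required accuracy. The total cost is $\tilde O(d^2+d^{3/2}\sqrt{k\nu})$.

For $k=\infty$, send the matrices in every iteration. The matching lower bound is the case $k=d$. ∎
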